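# An Amenability Criterion for Ergodic Decomposition in Multiterminal Rate-Distortion Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the multiterminal rate-distortion region of a stationary source is determined by the finite mixtures of its ergodic components. Alphabets are finite, the distortion is additive, and fixed-length codes are judged by the maximum distortion criterion. Join two components when some encoder cannot tell them apart. We prove that the answer is yes if the resulting graph is hyperfinite (amenable). Conversely, every locally countable pattern of marginals that is not hyperfinite is realized by a mixture of memoryless sources, with decoder side information, for which the answer is no.

For each integer $\Delta\ge3$ we also construct a compact three-parameter family of memoryless two-encoder sources without side information. Every countable mixture of its members reaches zero distortion with one bit per encoder, while the uniform mixture needs sum rate $\Delta$. With two encoders and at most $\Delta$ components per marginal, the loss is at most a factor $\lceil\Delta/2\rceil$, which is exact for even $\Delta$. With one encoder and memoryless components there is no such loss.

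## I. Introduction

In multiterminal source coding, $M$ encoders describe their observations separately to one decoder, which may also have side information. Yang and Qiu [1] gave an information-spectrum formula for the rate-distortion region of an arbitrary source, and applied it to a mixture of two sources. Iwata and Muramatsu [2] had treated one encoder, and Muramatsu [3] has since obtained general formulas for further networks. These formulas optimize over arbitrary sequences of auxiliary variables. They leave open how the region of a general nonergodic source is related to its ergodic components.

For a single terminal, and for Slepian–Wolf coding, a mixture is analyzed one component at a time [4], [5]. In lossy multiterminal coding this already fails for two components. If an encoder cannot distinguish them, they act like the two decoders of the Heegard–Berger problem [6], [7]. The natural substitute is to analyze *finitely many* components at a time. Approximation by finite families has been the standard method for compound problems since [8].

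This correspondence shows that the substitute can fail by an arbitrarily large factor, and identifies the obstruction. Each encoder can learn its own marginal law and choose its code accordingly. The components that it cannot distinguish tie this choice to those of the other encoders, so that the choices must satisfy a system of constraints on a graph. A finite mixture asks for a solution on a finite subgraph. The whole source asks for an approximate solution that is *measurable*. When each marginal is shared by at most countably many components, we prove that these requirements agree for all sources on the graph exactly when the graph is hyperfinite.

The combinatorial ideas have a long history. The gap between arbitrary and measurable choices goes back to the paradoxes of Hausdorff, Banach and Tarski [9]. Lemma 4 below adapts the isoperimetric characterization of hyperfiniteness [10]–[12], combined with load balancing as in Hajek [13] and the mass-transport principle [14]. To our knowledge, their consequences for source coding are new. The nearest information-theoretic phenomenon that we know is the gap in degrees of freedom between finite and continuous compound channels [15], [16]. That gap arises in a high-power limit and has a different cause.

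Section II gives the definitions, Section III states and discusses the results, and Section IV contains the proofs.

## II. Notations and Definitions

Logarithms are to base 2, $h$ is the binary entropy function, and $\mathcal I_M=\{1,\dots,M\}$. The source alphabets $\mathcal X_m$, the side-information alphabet $\mathcal S$ and the reproduction alphabet $\mathcal Y$ are finite. Put $\mathcal X=\prod_m\mathcal X_m$. A distortion measure is a map $d:\mathcal X\times\mathcal Y\to[0,\infty)$, and $d_n$ is its average over $n$ letters.

A stationary source $(X_1,\dots,X_M,S)$ has law $\int\theta\,w(d\theta)$ for a unique probability measure $w$ on the standard Borel space $\Theta$ of ergodic laws. We call $\theta$ a *component*, and write $\theta_m$ for the law of the process $X_m$ under $\theta$. A memoryless component is identified with its one-letter distribution.

A *code* of length $n$ is a tuple $f=(f_m)_{m\in\mathcal I_M}$ of integer-valued maps on $\mathcal X_m^n$. Its $m$-th rate is $n^{-1}\log|f_m(\mathcal X_m^n)|$. A decoder maps $S^n$ and the $M$ messages to $Y^n\in\mathcal Y^n$. Let $D_\theta(f)$ be the least expected distortion that a decoder can obtain with $f$ under $\theta$.

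As in [1], a pair $(\mathbf R,D)$ with $\mathbf R=(R_m)_{m\in\mathcal I_M}$ is *$fm$-achievable* if there are codes and decoders of lengths $n=1,2,\dots$ whose rates have limit superior at most $\mathbf R$ and for which
$$
\Pr\{d_n(X^n,Y^n)>D+\varepsilon\}\to0\qquad\text{for every }\varepsilon>0 .
$$
The set of such pairs is $\mathcal R(w)$. For a finite nonempty set $F\subset\Theta$, let $\mathcal R(F)$ be the region of a mixture of the members of $F$ with positive weights. It does not depend on the weights. Define
$$
\mathcal R_{\rm fin}(w)=\bigcup_{\Theta_0:\,w(\Theta_0)=1}\ \ \bigcap_{F\subset\Theta_0\ \text{finite}}\mathcal R(F),
$$
where $\Theta_0$ ranges over Borel sets. We shall see that $\mathcal R(w)\subseteq\mathcal R_{\rm fin}(w)$ always holds. The source is *finitely determined* if the two sets are equal for every distortion measure.

Next, let $\pi$ be a probability measure on a standard Borel space whose points $e$ have Borel coordinates $e_1,\dots,e_M$. Two distinct points are *adjacent* if they agree in some coordinate. We say that $\pi$

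- is *locally countable* if, within some Borel set of measure one, each value of each coordinate is shared by at most countably many points;
- has *degree at most $\Delta$* if the same holds with at most $\Delta$ points;
- is *hyperfinite* if, for every $\varepsilon>0$, there is a Borel set of measure at least $1-\varepsilon$ on which the adjacency graph has only finite connected components.

These terms apply to $w$, with coordinates $\theta_m$. In the locally countable case, the last property is, up to null sets, the hyperfiniteness that Connes, Feldman and Weiss identified with amenability [10]. Only the definition is used here.

Finally, let $\pi$ be a probability measure on $[0,1]^M$. A source *has pattern $\pi$* if $w$ is the image of $\pi$ under a Borel map $e\mapsto\theta^e$ such that $\theta^e_m=\iota_m(e_m)$ for injective Borel maps $\iota_m$. Thus $e_m$ is exactly what the $m$-th marginal law reveals about the component.

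## III. Main Results

Our main result is the following dichotomy.

**Theorem 1.** Let $M\ge2$, and let $\pi$ be a locally countable probability measure on $[0,1]^M$. The following are equivalent.

1. $\pi$ is hyperfinite.
2. Every stationary source with pattern $\pi$ is finitely determined.
3. Every source with pattern $\pi$ and memoryless components is finitely determined.

In 2) and 3), the finite alphabets and the side information are arbitrary.

*Remark 1.* When $\pi$ is not hyperfinite, the source that we construct has $X_1,\dots,X_M$ independent in every component. The failure therefore does not come from the difficulty of coding correlated memoryless sources.

The positive half has a stronger form. For memoryless components, let $\bar\theta$ be the marginal of $\theta$ on $\mathcal X$, and let $\bar w$ be its law under $w$. Its coordinates are again the $\theta_m$.

**Theorem 2.** Let $M\ge1$. A stationary source is finitely determined in each of the following cases:

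(a) $w$ is hyperfinite;

(b) the components are memoryless and $\bar w$ is hyperfinite.

*Remark 2.* Case (a) includes all countable mixtures. It also includes degree one, where every encoder can identify the component. In that case Lemma 1 gives $\mathcal R(F)=\bigcap_{\theta\in F}\mathcal R(\{\theta\})$. So a pair is achievable exactly when it is achievable for almost every component, which is the classical form of ergodic decomposition.

Case (b) places no condition on the side-information channels. For $M=1$, no two values of $\bar\theta$ are adjacent, and we obtain the following.

**Corollary 1.** In the Wyner–Ziv problem, every mixture of finite-alphabet memoryless sources is finitely determined.

With two encoders, even a smooth compact family can fail. Let $\beta(R)\in[0,\frac12]$ be defined by $h(\beta(R))=\max\{1-R,0\}$.

**Theorem 3.** For each integer $\Delta\ge3$ there are a distortion measure and a compact family $\Theta_\Delta$ of memoryless two-encoder sources without side information that have the following properties. The family is smoothly parametrized by $\Delta^2$ copies of the three-sphere, and its uniform measure $w$ has degree $\Delta$. Moreover:

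1. Every member of $\Theta_\Delta$, and every finite or countable mixture of members, has the region
$$
\{(R_1,R_2,D):D\ge\beta(R_1)+\beta(R_2)\}. \tag{1}
$$
2. The uniform mixture satisfies $(R_1,R_2,0)\in\mathcal R(w)$ if and only if
$$
R_1\ge1,\qquad R_2\ge1,\qquad R_1+R_2\ge\Delta. \tag{2}
$$

*Remark 3.* A countable dense mixture has the same support as $w$. Hence the region of a mixture of memoryless sources is not determined by the support of the mixing measure.

By dominated convergence, codes that work for every component also work for the mixture. This gives a consequence for universal coding.

**Corollary 2.** For every countable subfamily of $\Theta_\Delta$, one sequence of codes and decoders with asymptotic rates $(1,1)$ has vanishing distortion on each member. No sequence with asymptotic sum rate below $\Delta$ has vanishing distortion on every member of $\Theta_\Delta$.

For even $\Delta$, the loss in Theorem 3 is the largest possible at that degree.

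**Theorem 4.** Let $M=2$, and let $w$ describe a stationary source of degree at most $\Delta$. Then
$$
(\mathbf R,D)\in\mathcal R_{\rm fin}(w)\quad\Longrightarrow\quad(\lceil\Delta/2\rceil\mathbf R,D)\in\mathcal R(w).
$$
For even $\Delta$, the factor cannot be reduced.

Thus two-encoder sources of degree two are always finitely determined, and those of degree three need not be.

These results do not give a single-letter formula for $\mathcal R(F)$. Nor do they classify patterns that are not locally countable. In particular, for $M\ge2$ we leave open the case of a mixing measure with a density on the full simplex of memoryless sources.

## IV. Proofs of Theorems

We use two standard facts.

**(F1)** A Borel set in a product of standard Borel spaces with countable sections is a countable union of graphs of Borel partial functions (Lusin–Novikov, [17, Thm. 18.10]). Consequently, countable-to-one Borel images of Borel sets are Borel. Sums and first choices over countable sections are also Borel.

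**(F2)** A Borel graph of bounded degree has a Borel proper coloring with finitely many colors, and a Borel maximal independent set [18, Sec. 4].

Repeating a code on consecutive blocks preserves its rates and does not increase any $D_\theta$. Finitely many codes can therefore be given a common length.

The first lemma says that each encoder may be told its own marginal law, and the decoder may be told the component.

**Lemma 1.** The following are equivalent.

(a) $(\mathbf R,D)\in\mathcal R(w)$.

(b) For every $\varepsilon>0$ there is a code $f$ with rates at most $R_m+\varepsilon$ such that $w\{\theta:D_\theta(f)>D+\varepsilon\}\le\varepsilon$.

(c) For every $\varepsilon>0$ there are a length $\ell$ and finite-valued Borel maps $u\mapsto f_{m,u}$ from marginal laws to encoders of length $\ell$ and rate at most $R_m+\varepsilon$, such that
$$
w\{\theta:D_\theta((f_{m,\theta_m})_m)>D+\varepsilon\}\le\varepsilon .
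$$

*Proof.* Assume (a). The code of length $n$ satisfies
$$
D_\theta(f)\le D+\varepsilon/2+(\max d)\,\theta\{d_n>D+\varepsilon/2\}.
$$
The last probability tends to zero in $w$-mean, so Markov's inequality gives (b). Clearly (b) implies (c).

Assume (c), and let $\psi_\theta$ be the first optimal decoder in a fixed finite list. By the ergodic theorem, $\theta_m$ is almost surely a function of the sequence $X_m$, and $\theta$ is a function of $(X,S)$. By martingale convergence, $f_{m,\theta_m}$ can be estimated from the first $\lceil\sqrt n\rceil$ letters of $X_m$, with error probability tending to zero under the mixture. Likewise, $\psi_\theta$ can be estimated from the same letters of $(X,S)$. Each encoder sends these letters uncoded and uses its estimated map. The decoder uses its estimate of $\psi_\theta$.

Divide the $n$ letters into $\ell$ equal segments, leaving out $O(\ell^2)$ letters. In segment $j\in\{0,\dots,\ell-1\}$, encode consecutive $\ell$-blocks that start at positions congruent to $j+1$ modulo $\ell$.

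Fix $\theta$. Let $g$ be the distortion of the correct encoders and decoder on the first $\ell$ letters, and let $T$ be the shift. Let $g^*$ be the $L^1(\theta)$ limit of the ergodic averages of $g$ under $T^\ell$. Since $g^*$ is $T^\ell$-invariant, the distortion of the correct maps on segment $j$ converges in $L^1(\theta)$ to $g^*\circ T^j$. The mean of these $\ell$ functions is $T$-invariant, so it equals $E_\theta g$.

For large $n$, the rates are therefore at most $R_m+2\varepsilon$, and $\Pr\{d_n>D+2\varepsilon\}\le2\varepsilon$. Letting $\varepsilon$ decrease slowly with $n$ gives (a). ∎

Apply (b) with $\varepsilon=2^{-k}$. By the Borel–Cantelli lemma, there is a set $\Theta_0$ of measure one on which the $k$-th code has $D_\theta\le D+2^{-k}$ for all large $k$. Hence (b) holds for every finite mixture from $\Theta_0$, and
$$
\mathcal R(w)\subseteq\mathcal R_{\rm fin}(w). \tag{3}
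$$

The next two lemmas treat both cases of Theorem 2. In them, $\bar\theta$ denotes either $\theta$ itself or, for memoryless components, its marginal on $\mathcal X$. Let $\bar w$ be its law, and disintegrate $w=\int\kappa_P\,\bar w(dP)$. Given $(\mathbf R,D)$, call a code *$\varepsilon$-good for $P$* if its rates are at most $R_m+\varepsilon$ and
$$
\kappa_P\{\theta:D_\theta(f)>D+\varepsilon\}\le\varepsilon .
$$

**Lemma 2.** If $(\mathbf R,D)\in\mathcal R_{\rm fin}(w)$, there is a Borel set $E_0$ with $\bar w(E_0)=1$ such that, for every finite $C\subset E_0$ and every $\varepsilon>0$, some code is $\varepsilon$-good for all $P\in C$.

*Proof.* Take $\Theta_0$ from the definition of $\mathcal R_{\rm fin}(w)$. Let $E_0$ consist of those $P$ for which $\kappa_P$ is concentrated on $\{\theta\in\Theta_0:\bar\theta=P\}$. If $\bar\theta=\theta$, apply Lemma 1(b) to the uniform mixture on $C$, with a tolerance below $1/|C|$.

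In the memoryless case, fix a small rational $\delta>0$. Partition the simplex into countably many Borel cells such that $(1-\delta)\theta\le\theta'$ pointwise whenever $\theta$ and $\theta'$ lie in the same cell. This is done by rounding the logarithms of the probabilities and treating zeros separately.

For each $P\in C$, choose finitely many cells of positive $\kappa_P$-measure whose total measure is at least $1-\varepsilon$. In each, choose a representative $\theta'\in\Theta_0$ with marginal $P$. There are finitely many representatives. By Lemma 1(b), some code $f$ of some length $\ell$ has rates at most $R_m+\delta$ and satisfies $D_{\theta'}(f)\le D+\delta$ for all of them.

Let $\theta$ have marginal $P$ and lie in the cell of such a $\theta'$. Then $\theta'=(1-\delta)\theta+\delta\theta''$, where $\theta''$ is also a distribution with marginal $P$. Let $J\subseteq\{1,\dots,\ell\}$ contain each index independently with probability $\delta$. Suppose that the encoders send their letters on $J$ in addition to $f$.

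For $i\in J$, the decoder can replace $S_i$ by a sample from $\theta''(\cdot\mid X_i)$. The modified block is memoryless with law $\theta'$, so the expected distortion is at most $D+\delta$. For each fixed $J$, an optimal deterministic decoder does at least as well as this randomized one.

Since $\delta$ is rational, we can concatenate finitely many blocks in which each $J$ occurs with exactly its probability. The resulting deterministic code does not depend on $\theta$. Its rates are at most $R_m+\delta+\delta\log|\mathcal X_m|$, so it is $\varepsilon$-good for all $P\in C$ when $\delta$ is small. ∎

**Lemma 3.** Let $(\mathbf R,D)\in\mathcal R_{\rm fin}(w)$, and let $k$ be a positive integer. Suppose that for every $\varepsilon>0$ there are a Borel set $A$ with $\bar w(A)\ge1-\varepsilon$ and a Borel equivalence relation on $A$ with finite classes, such that each value of each coordinate occurs in at most $k$ classes. Then $(k\mathbf R,D)\in\mathcal R(w)$.

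*Proof.* We may assume $A\subseteq E_0$. Enumerate all codes as $f^1,f^2,\dots$. Give each class the least index of a code that is $\varepsilon$-good for all its members. This index exists by Lemma 2 and is Borel by (F1).

Discard classes of total measure at most $\varepsilon$, so that only finitely many indices remain. Bring the corresponding codes to a common length.

For a marginal law $u$ of encoder $m$, let $I_m(u)$ be the set of indices of the remaining classes that contain a point with $m$-th coordinate $u$. It has at most $k$ elements, and it depends on $u$ in a Borel way by (F1). Put
$$
f_{m,u}=(f^i_m)_{i\in I_m(u)} .
$$
This encoder has rate at most $k(R_m+\varepsilon)$.

If $\bar\theta$ lies in a remaining class with index $i$, a decoder that knows $\theta$ can extract all $M$ messages of $f^i$. The distortion is thus at most $D+\varepsilon$ outside a set of $w$-measure $3\varepsilon$. Lemma 1(c) completes the proof. ∎

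**Proof of Theorem 2.** Take the set $A$ from the definition of hyperfiniteness, with its connected components as the classes. Lemma 3 applies with $k=1$. Together with (3), it gives the result. ∎

**Proof of Theorem 4.** Work in a Borel set of measure one on which the degree is at most $\Delta$, and fix a Borel linear order on it. For each value of each coordinate, list in order the components that share it. Link the first to the second, the third to the fourth, and so on. Since $M=2$, the graph of links has maximum degree at most two.

Fix $r\ge1/\varepsilon$. By (F2), there is a Borel maximal set $Z$ whose points are at mutual link distance greater than $2r$. The sets $Z_1,\dots,Z_r$ of points at distance exactly $1,\dots,r$ from $Z$ are disjoint, so some $Z_j$ has measure at most $\varepsilon$.

Every infinite connected component of the link graph is a path. By maximality, $Z$ is unbounded along each infinite direction of such a path. Between consecutive points of $Z$ there is a point of $Z_j$. Deleting $Z_j$ therefore leaves only finite connected components.

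Take these as the classes. Two surviving linked points lie in the same class, so each coordinate value occurs in at most $\lceil\Delta/2\rceil$ classes. Lemma 3 gives the implication.

For even $\Delta\ge4$, sharpness follows from Theorem 3 at $(\mathbf R,D)=(1,1,0)$. For $\Delta=2$ the factor is one. ∎

We now prepare the converse of Theorem 1. Let $\pi$ be concentrated on a Borel set $E\subseteq[0,1]^M$ with countable coordinate fibers. Regard each $e\in E$ as an edge with the $M$ vertices $(m,e_m)$ in $V=\mathcal I_M\times[0,1]$. Let $\nu$ be the sum of the laws of these $M$ vertices, so that $\nu(V)=M$.

For $v=(m,u)$, let $p_v(e)$ be the conditional probability of $e$ given $e_m=u$. Disintegration gives the mass-transport identity
$$
\int_V\sum_{e\ni v}p_v(e)\varphi(v,e)\,\nu(dv)=\int_E\sum_{v\in e}\varphi(v,e)\,\pi(de) \tag{4}
$$
for Borel $\varphi\ge0$. For a set $G$ of edges, put $p_v(G)=\sum_{e\in G,\,e\ni v}p_v(e)$.

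An *allocation* on a set $\Phi$ of edges consists of numbers $t_v(e)\ge0$ with $\sum_{v\in e}t_v(e)=1$ for each $e\in\Phi$. Its *load* at $v$ is
$$
L_v=\sum_{e\in\Phi,\,e\ni v}p_v(e)\,t_v(e).
$$
By (4), the loads of a Borel allocation on $G$ integrate to $\pi(G)$. The next lemma finds capacities with a smaller integral that still suffice for every finite part of $G$.

**Lemma 4.** Let $M\ge2$, and let $\pi$ be locally countable and not hyperfinite. There are an integer $\Delta$, Borel sets $W\subseteq V$ and $G\subseteq E$, and a Borel function $b:W\to(0,\frac12]$ such that:

1. $W$ is the set of vertices of the edges in $G$, and $p_v(e)\ge1/\Delta$ whenever $v\in e\in G$;
2. every finite $\Phi\subseteq G$ has an allocation with $L_v\le b_v$ for all $v\in W$;
3. $\int_W b_v\,\nu(dv)<\pi(G)$.

*Proof.* Choose $\varepsilon_0>0$ for which the definition of hyperfiniteness fails. Let
$$
E_\Delta=\{e\in E:p_v(e)\ge1/\Delta\text{ for all }v\in e\}.
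$$
Local countability implies $\pi(E_\Delta)\to1$. Fix $\Delta$ with $\pi(E_\Delta)\ge1-\varepsilon_0/2$, and put $\eta=\varepsilon_0/(4M)$. Each vertex lies in at most $\Delta$ edges of $E_\Delta$. For $U\subseteq V$, write $G(U)$ for the edges of $E_\Delta$ contained in $U$.

Consider finite nonempty vertex sets $F$ that lie in one connected component of $E_\Delta$. Call such a set $F\subseteq U$ *removable from $U$* if $G(F)$ has a rational allocation with
$$
M L_v>p_v(G(U))-2\eta\qquad\text{for all }v\in F. \tag{5}
$$

These finite sets have a countable Borel coloring in which distinct intersecting sets get different colors. Indeed, (F2) gives a finite Borel coloring $\chi_r$ of $V$ that separates distinct vertices within distance $2r$. Give a set $F$ of diameter $r$ the color $(r,\chi_r(F))$.

List the colors in a sequence in which each appears infinitely often. Start with $W_0=V$. At step $k$, delete from $W_{k-1}$ all sets of the $k$-th listed color that are removable from $W_{k-1}$. Call their union $U_k$ and the remainder $W_k$. Let $I_k$ consist of the edges of $E_\Delta$ contained in one of these deleted sets. Let $K_k$ consist of the other edges of $G(W_{k-1})$ that meet $U_k$.

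By (F1), the allocations in (5) can be chosen in a Borel way. Integrating (5) over $U_k$ and using (4) gives
$$
M\pi(I_k)\ \ge\ \int_{G(W_{k-1})}|e\cap U_k|\,\pi(de)-2\eta\nu(U_k)\ \ge\ M\pi(I_k)+\pi(K_k)-2\eta\nu(U_k).
$$
Hence $\sum_k\pi(K_k)\le2\eta M=\varepsilon_0/2$.

Put $W=\bigcap_kW_k$ and $G=G(W)$. Every edge of $E_\Delta$ belongs to $G$, to some $I_k$, or to some $K_k$. The deleted sets are finite and disjoint, so $\bigcup_kI_k$ has only finite connected components. If $\nu(W)=0$, this union has measure at least $1-\varepsilon_0$, contrary to the choice of $\varepsilon_0$. Thus $\nu(W)>0$.

No set is removable from $W$. Indeed, degrees are finite, so such a set would be removable from $W_k$ for all large $k$, and would have been deleted. Applying this to singletons gives $p_v(G)\ge2\eta$ on $W$, which proves 1).

Define
$$
b_v=\frac{p_v(G)-\eta}{M}.
$$
By (4), $\int_Wb\,d\nu=\pi(G)-\eta\nu(W)/M$. This proves 3).

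For 2), choose an allocation on $\Phi$ that minimizes $\sum_v(L_v-b_v)^+$. Suppose that $L_{v_0}>b_{v_0}$. Draw an arc from $v$ to $v'$ if some $e\in\Phi$ contains both and has $t_v(e)>0$. Let $F$ be the set of vertices reachable from $v_0$, including $v_0$.

Suppose that some vertex of $F$ has load below its capacity. Take a shortest directed path $v_0,\dots,v_r$ to it, through edges $e_1,\dots,e_r$. Move an amount $s_i>0$ of $e_i$ from $v_{i-1}$ to $v_i$, where
$$
p_{v_i}(e_i)\,s_i=p_{v_i}(e_{i+1})\,s_{i+1}\qquad(1\le i<r).
$$
For small $s_1$ this is again an allocation. The intermediate loads are unchanged, the load at $v_0$ falls, and the load at $v_r$ stays below capacity. This contradicts minimality.

Thus $L_v\ge b_v$ throughout $F$. Moreover, every edge that contributes load to $F$ is contained in $F$. Keep the allocation on $\Phi\cap G(F)$ and extend it arbitrarily to $G(F)$. Then $ML_v\ge p_v(G)-\eta$ on $F$. A nearby rational allocation satisfies (5) with $U=W$. So $F$ is removable from $W$, a contradiction. ∎

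The last lemma turns allocations into a coding problem. It concerns a decoder that must reproduce one of $M$ independent bits and may choose which.

**Lemma 5.** Put $\gamma(t)=h(\min\{t^{1/M},\frac12\})$. Let $(B_m^n,Z_m)$, $m\in\mathcal I_M$, be independent pairs, where $B_m^n$ consists of i.i.d. bits of entropy $c_m\ge c>0$. Let $\sigma_i\in\mathcal I_M$ and $\hat B_i\in\{0,1\}$ be functions of $(Z_m)_m$ with
$$
\frac1n\sum_{i=1}^n\Pr\{\hat B_i\ne B_{\sigma_i,i}\}\le t .
$$
Then
$$
\sum_{m=1}^M\frac1{nc_m}\sum_{i=1}^nI(B_{m,i};Z_m)\ \ge\ 1-\frac{\gamma(t)}c .
$$

*Proof.* Let $\alpha_{m,i}$ be the smaller of the two posterior probabilities of $B_{m,i}$ given $Z_m$. By independence, the error probability $t_i$ at time $i$ satisfies
$$
t_i\ge E\min_m\alpha_{m,i}\ge\prod_mE\alpha_{m,i}.
$$
So $E\alpha_{m,i}\le t_i^{1/M}$ for some $m$. For that $m$,
$$
H(B_{m,i}|Z_m)=Eh(\alpha_{m,i})\le\gamma(t_i).
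$$
Hence $\sum_mI(B_{m,i};Z_m)/c_m\ge1-\gamma(t_i)/c$. Average over $i$, using that $\gamma$ is concave and nondecreasing. ∎

**Proof of Theorem 1.**

*1) Direct Part.* The map $e\mapsto\theta^e$ is a Borel injection that preserves adjacency in both directions. If $\pi$ is hyperfinite, then so is $w$, and Theorem 2(a) gives statement 2). Statement 3) is a special case.

*2) Converse Part.* Suppose that $\pi$ is not hyperfinite. Take $\Delta,W,G,b$ from Lemma 4, and put $b_v=0$ outside $W$. By (F2), choose a Borel coloring $\chi:V\to\mathcal I_N$ that separates distinct vertices within distance two in $G$. Let $\chi(e)\in\mathcal I_N^M$ be the tuple of colors of the vertices of $e$. Distinct edges of $G$ through a common vertex then have distinct tuples.

*The source.* The encoder at $v=(m,u)$ observes i.i.d. letters
$$
X_m=\big(\chi(v),\ A_m,\ B_m^0,\ (B_m^c)_{c\in\mathcal I_N^M}\big).
$$
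The bits in a letter are independent and have the following laws.

- $A_m$ is Bernoulli$(u)$, so the marginal law determines $u$.
- $B_m^0$ has entropy $1-b_v$.
- $B_m^c$ has entropy $p_v(e)$ if $c=\chi(e)$ for an edge $e\in G$ through $v$. Otherwise it is zero.

A bit of prescribed entropy is given its Bernoulli parameter in $[0,\frac12]$. Under $\theta^e$, the $M$ encoders observe independent sources with the laws attached to the vertices of $e$. The side information is a fixed blank symbol if $e\in G$, and equals $(X_1,\dots,X_M)$ otherwise. This source has pattern $\pi$.

A reproduction letter is $y=(y_1,\dots,y_M,\sigma,y_0)$, where $\sigma\in\mathcal I_M$ and the other entries are bits. With $c$ the tuple of colors appearing in $X$, define
$$
d(X,y)=\sum_{m=1}^M1\{y_m\ne B_m^0\}+1\{y_0\ne B_\sigma^c\}.
$$
We show that $((1,\dots,1),0)$ lies in $\mathcal R_{\rm fin}(w)$ but not in $\mathcal R(w)$.

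*Finite mixtures.* Let $\Phi$ be a finite set of edges. Components outside $G$ need no messages. On $\Phi\cap G$, take the allocation from Lemma 4. For each such edge $e$, divide a long block into segments of relative lengths $t_v(e)$, $v\in e$.

The encoder at $v$ compresses $B^0$ almost losslessly on the whole block. For each $e\in\Phi\cap G$ through $v$, it does the same for $B^{\chi(e)}$ on its own segment. Its asymptotic rate is $1-b_v+L_v\le1$, and the distortion vanishes. Lemma 1(c) shows that the point is achievable for this finite mixture.

*The whole mixture.* Suppose that the point lies in $\mathcal R(w)$. For $\varepsilon>0$, take a code $f$ of length $n$ from Lemma 1(b). Put $\gamma_e=\gamma(D_{\theta^e}(f))$. Then
$$
\Gamma:=\int\gamma_e\,\pi(de)\le\gamma(\varepsilon)+\varepsilon .
$$
For $v=(m,u)$ and $c\in\{0\}\cup\mathcal I_N^M$, let
$$
J_{v,c}=\frac1n\sum_{i=1}^nI\big(B^c_{m,i};f_m(X_m^n)\big).
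$$
This number depends on the component only through $v$, and it is Borel in $v$. Since the bits are independent,
$$
\sum_cJ_{v,c}\le1+\varepsilon . \tag{6}
$$

For $e\in G$, the sources are independent and the side information is blank. Fano's inequality gives
$$
J_{v,0}\ge1-b_v-\gamma_e\qquad(v\in e), \tag{7}
$$
and Lemma 5 gives
$$
\sum_{v\in e}\frac{J_{v,\chi(e)}}{p_v(e)}\ge1-\Delta\gamma_e . \tag{8}
$$
Every $v\in W$ lies in an edge of $G$, and $\Delta p_v(e)\ge1$ for such edges. Therefore (6) and (7) imply
$$
\sum_{e\in G,\,e\ni v}J_{v,\chi(e)}\le b_v+\varepsilon+\Delta\sum_{e\in G,\,e\ni v}p_v(e)\gamma_e .
$$
Integrate over $W$, apply (4) to both sums, and use (8) on the left. This yields
$$
\pi(G)-\Delta\Gamma\le\int_Wb\,d\nu+M\varepsilon+M\Delta\Gamma .
$$
Letting $\varepsilon\to0$ contradicts part 3) of Lemma 4. Hence statement 3) of the theorem fails. ∎

**Proof of Theorem 3.** Identify $S^3$ with the group of unit quaternions. The group $SO(3)$ contains a free group of rank two [9], and hence one of rank $\Delta$. Lift its generators to $g_j\in S^3$, $j\in\mathbb Z_\Delta$. The lifts are also free generators.

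For $q=(q_1,\dots,q_4)\in S^3$, let $\lambda(q)$ be the distribution on five symbols with probabilities
$$
\frac15+\frac{q_i}{20}\quad(1\le i\le4),\qquad\frac15-\frac{q_1+q_2+q_3+q_4}{20}.
$$
The components are indexed by $(q,a,j)\in S^3\times\mathbb Z_\Delta\times\mathbb Z_\Delta$, and $w$ is the image of the uniform measure. In component $(q,a,j)$, the letters are
$$
X_1=\big(a,\ A_1,\ (B_1^k)_{k\in\mathbb Z_\Delta}\big),\qquad X_2=\big(a+j,\ A_2,\ (B_2^k)_{k\in\mathbb Z_\Delta}\big).
$$
Here $A_1\sim\lambda(q)$, $A_2\sim\lambda(g_jq)$, the $B_m^k$ are fair bits, and all these variables are independent.

The index $j$ is a function of the pair of letters. For $y=(k_1,y_1,k_2,y_2)$, define
$$
d(X,y)=1\{y_1\ne B_1^{k_1}\}+1\{y_2\ne B_2^{k_2}\}+1\{j\notin\{k_1,k_2\}\}.
$$
The decoder must thus report one bit from each encoder, and at least one of the two must have index $j$.

The two marginal laws correspond exactly to $(q,a)$ and $(g_jq,a+j)$. Regard the component as an edge joining these vertices in a bipartite graph. Each vertex has one edge of each index $j$, so the degree is $\Delta$. A cycle would give
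$$
g_{j_{2r}}^{-1}g_{j_{2r-1}}\cdots g_{j_2}^{-1}g_{j_1}\,q=q,
$$
with consecutive indices distinct. This contradicts freeness. The graph is therefore a forest.

*Part 1).* Take finitely many components, and root each tree that they form. Assign every edge to its endpoint farther from the root. Each vertex receives at most one edge.

An encoder whose vertex receives an edge of index $j$ describes its bit sequence of index $j$. Any other encoder describes its sequence of index $0$. At rate $R_m$, it can do so with distortion arbitrarily close to $\beta(R_m)$. The third term of $d$ is then zero on every chosen component. Finitely many components carry all but an arbitrarily small part of a countable mixture, so Lemma 1(c) proves that (1) is achievable.

Conversely, fix a component, a code of length $n$ with messages $Z_1,Z_2$, and a decoder. Let $\epsilon_{m,i}$ be the expectation of the $m$-th term of $d$ at time $i$. Write $B_{m,i}$ for the vector of $\Delta$ bits. The index reported by the decoder is a function of the messages, so
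$$
H(B_{m,i}|Z_m)=H(B_{m,i}|Z_1,Z_2)\le\Delta-1+h(\epsilon_{m,i}).
$$
The $m$-th rate is therefore at least $1-h(n^{-1}\sum_i\epsilon_{m,i})$. Lemma 1(b), applied with $\varepsilon$ smaller than the weight of one atom, now gives the converse for (1).

*Part 2).* For $1\le k\le\Delta-1$, let the first encoder send its bits with indices $0,\dots,k-1$, and let the second send its bits with the remaining indices. This achieves $(k,\Delta-k,0)$. Time sharing gives all of (2).

Conversely, let $(R_1,R_2,0)\in\mathcal R(w)$. Part 1) and (3) give $R_1,R_2\ge1$. Take a code $f$ from Lemma 1(b), and put
$$
J_{m,k}(\theta_m)=\frac1n\sum_{i=1}^nI(B^k_{m,i};Z_m).
$$
Then $\sum_kJ_{m,k}(\theta_m)\le R_m+\varepsilon$.

In a component of index $j$, an optimal decoder supplies a guess of $B_1^j$ or $B_2^j$ with average error probability at most $D_\theta(f)$. Lemma 5 gives
$$
J_{1,j}(\theta_1)+J_{2,j}(\theta_2)\ge1-\gamma(D_\theta(f)).
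$$
By invariance of the uniform measure, each of $\theta_1$ and $\theta_2$ is independent of $j$ under $w$. Averaging over $w$ yields
$$
\frac{R_1+R_2+2\varepsilon}{\Delta}\ge1-\gamma(\varepsilon)-\varepsilon .
$$
Letting $\varepsilon\to0$ completes the proof. ∎
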